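# Sharp Error Bounds for Accelerated Quadrature by Expansion without Target Confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature by Expansion (QBX) evaluates layer potentials through local expansions of order $q$, which can be formed by a Fast Multipole Method (FMM) of order $p$. Existing error bounds for this step confine each expansion to a bounded neighborhood of its FMM box. We remove this restriction for the Laplace kernel, assuming that the expansion balls contain no sources. For the unconfined QBX FMM in two and three dimensions, we determine the worst-case error over all particle positions and weights, up to absolute constants, for $1\le q\le(p+1)/4$. For larger $q$ we show that it grows exponentially in $p$. The threshold for worst-case convergence is $p/q\approx6.08$ in the plane and $p/q\approx18.1$ in space. For the planar GIGAQBX algorithm we give a bound for every confinement factor, in an explicit range of $q/p$ that is optimal for factors up to 6. Finally, for $q\le p$ we give a variant whose error bound is independent of $q$ and whose evaluation phase uses $O(N)$ translations for every distribution of $N$ sources and centers.

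## 1. Introduction

Integral equation methods reduce a boundary value problem for the Laplace equation to the repeated evaluation of layer potentials such as
$$\mathcal S\mu(x)=\int_\Gamma G(x-y)\mu(y)\,dS(y).$$
Up to normalization, $G(x)=-\log|x|$ in dimension $d=2$ and $G(x)=1/|x|$ in dimension $d=3$. A practical scheme needs both a quadrature rule that is accurate near $\Gamma$ and a fast summation method. QBX [1, 8] supplies the first by expanding the potential about centers placed off $\Gamma$. The FMM [3, 6] supplies the second by forming these expansions quickly. The total error is the sum of a truncation error [4], a quadrature error [9] and an FMM error. This paper concerns the last.

The first coupling of the two methods is due to Rachh, Klöckner and O'Neil [12], who worked with the planar Helmholtz kernel. It treats QBX centers like point targets and recovers accuracy by an empirically chosen increase of the FMM order. Following [13], we call this scheme, applied to the Laplace kernel, the *conventional QBX FMM*.

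Wala and Klöckner [13] obtained rigorous bounds by changing the algorithm. In their GIGAQBX FMM, an expansion disk may protrude from its box by at most $t$ times the half-width of the box, where $t$ is the *target confinement factor*. Their main theorem states that, for $d=2$ and $0\le t<6-2\sqrt2$, the FMM error is at most
$$\frac{CA(q+1)}{1-\alpha}\max\Big(\frac{\sqrt2}3,\alpha\Big)^{p+1},\qquad \alpha=\frac{\sqrt2+t}{6-\sqrt2},\tag{1}$$
where $A$ is the total absolute source weight. They show that the cost is linear if the tree is level-restricted, the number of boxes is $O(N)$, and the mean number $M_C$ of sources near an expansion disk is bounded.

The same authors later extended the algorithm to three dimensions [14] and proved bounds there that do not depend on $q$ [15]. These bounds also require confinement, with $t<2\sqrt3-2$. An error analysis of the conventional QBX FMM is proposed as future work in [13], and both [14] and [15] note that it is lacking. We know of no later published analysis.

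We prove three results, with $P=p+1$ and with expansion balls free of sources.

- **Any confinement factor (Theorem 8).** For $d=2$ we replace (1) by a bound with an explicit convergence factor $\rho(t,q/P)$, valid for every $t\ge0$ as long as $\rho\le1$. It implies (1). For $0<t\le6$, the worst-case error grows exponentially when $\rho>1$.
- **No confinement (Theorem 9).** For $1\le q\le P/4$, the worst-case error of the conventional QBX FMM is, up to absolute constants,
$$P^{-3/2}\binom Pq2^{-P}20^{q/2}\quad(d=2),\qquad P^{-1}\binom Pq\Big(\frac34\Big)^{P}\Big(\frac{44}3\Big)^{q/2}\quad(d=3),$$
in the normalization of Section 2.2. For larger $q$ it is exponentially large.
- **Linear cost for all distributions (Theorem 11).** For $q\le p$ and $d=2,3$, a variant of GIGAQBX has an error bound independent of $q$ and an evaluation phase of $O(N)$ translations. None of the three cost hypotheses of [13] is needed.

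The factors $1/2$ and $3/4$ are those found for point potentials by Petersen, Soelvason, Perram and Smith [10]. What is new in Theorem 9 is the exact dependence on $q$. The cost analysis uses ideas from well-separated pair decompositions [2, 7] and the farthest-point ordering of [5]. For related work on the cost of point FMMs, see [11].

## 2. Overview and Motivation

Throughout, $d\in\{2,3\}$, $\nu=d-2$ and $P=p+1$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to absolute constants, and $H(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$. All arithmetic is exact.

### 2.1 Quadrature by Expansion

Quadrature replaces $\mathcal S\mu$ by a sum $\sum_jw_jG(x-s_j)$ over *sources* $s_j$. Put $A=\sum_j|w_j|$. At a target $x$ associated with a center $c$, QBX returns
$$\Phi_q(x)=\sum_jw_j\sum_{n=0}^qg_n(c-s_j),\qquad g_n(W)=\frac1{n!}D^nG(W)[v^n],\qquad v=x-c.$$
Here $D^nG(W)$ is a symmetric multilinear form, and $v^n$ stands for $n$ copies of $v$. Each center is distinct from the sources and has a radius $r_c$. We assume
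$$|x-c|\le r_c\le|c-s_j|\quad\text{for all }j.\tag{2}$$
The second inequality is guaranteed by Condition 1 of [12], which both algorithms enforce by refinement. An ordinary point target is the case $r_c=0$.

### 2.2 Evaluating the Potential with an FMM

Both algorithms use the translation operators of Greengard and Rokhlin. A multipole expansion of order $p$ is the Taylor polynomial of degree $p$ in the source variable. A local expansion is the Taylor polynomial in the target variable. Shifts within the upward pass and within the downward pass introduce no error [6], [15, Lemma 2.7].

Consequently, a source $s$ reaches a center $c$ exactly once, either directly and without error, or through one of three chains:

- **L:** source → local of order $p$ at $z_T$ → QBX expansion.
- **M:** source → multipole of order $p$ at $z_S$ → QBX expansion.
- **ML:** source → multipole of order $p$ at $z_S$ → local of order $p$ at $z_T$ → QBX expansion.

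Here $z_S$ is the center of a box containing $s$, and $z_T$ is the center of a box containing $c$. Put
$$u=c-z_T,\qquad a=z_S-s,\qquad\Delta=z_T-z_S,$$
so that $c-s=\Delta+u+a$. We scale so that the boxes carrying the expansions have half-width 1. Then $|u|_\infty,|a|_\infty\le1$. For boxes of half-width $h$, errors are multiplied by $h^{-\nu}$.

The interaction lists of [3, 12] and of [13, Section 4.3] guarantee the following separations.

| List | Chain | Conventional QBX FMM | GIGAQBX, $d=2$ |
|---|---|---|---|
| 2 | ML | $\Delta\in2\mathbb Z^d$ and $\lvert\Delta\rvert_\infty\ge4$ | $6\le\lvert\Delta\rvert_\infty\le10$ |
| 3 (far) | M | $\lvert c-z_S\rvert_\infty\ge3$ | the disk is at $\ell^\infty$ distance $\ge3$ from $z_S$ |
| 4 (far) | L | $\lvert s-z_T\rvert_\infty\ge3$ | $\lvert s-z_T\rvert_\infty\ge3(1+t)$ |

In Lists 2 and 4 of GIGAQBX, the disk also lies in the square of half-width $1+t$ about $z_T$. This gives the confinement condition
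$$|v|\le1+t-|u|_\infty.\tag{3}$$
The GIGAQBX lists are well defined for every $t\ge0$.

Let $\tilde\Phi_q$ be the computed value of $\Phi_q$, and let $h_{\min}$ be the smallest half-width in the tree. The *worst-case error* of an algorithm is
$$\mathcal E(p,q)=\sup\frac{h_{\min}^\nu\,|\Phi_q(x)-\tilde\Phi_q(x)|}{A}.$$
The supremum is over all root boxes, sources, weights, centers, radii and targets satisfying (2).

**Remark 1.** Lower bounds for $\mathcal E$ follow from a single List 2 interaction. Take one source of unit weight and one center, in two boxes in List 2 position deep inside a large root box. For GIGAQBX, require that the disk fit the confinement region of its box. Add centers of very small radius until each box on that level holds exactly the maximum number of particles allowed in a leaf. The algorithm then builds a uniform tree with leaves on that level and performs the chosen interaction. Positions on the boundaries of boxes are covered by continuity.

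## 3. Analysis of Translation Operators

### 3.1 Analytical Preliminaries

We use a classical integral representation that treats both dimensions at once. Fix a unit vector $\hat e$. For a unit vector $\xi\perp\hat e$, put $\zeta(y)=y\cdot\hat e+i\,y\cdot\xi$. Let $\langle\cdot\rangle$ denote the average over $\xi$, which ranges over two points if $d=2$ and over a circle if $d=3$.

**Proposition 2.** *If $W\cdot\hat e>0$ and $k\ge1$, then*
$$D^kG(W)[y_1,\dots,y_k]=(-1)^k(k+\nu-1)!\,\big\langle\zeta(y_1)\cdots\zeta(y_k)\,\zeta(W)^{-k-\nu}\big\rangle.\tag{4}$$
*For every $W\ne0$,*
$$\big|D^kG(W)[y_1,\dots,y_k]\big|\le(k+\nu-1)!\,|W|^{-k-\nu}\,|y_1|\cdots|y_k|.\tag{5}$$

*Proof.* On the half-space $W\cdot\hat e>0$ we have $G=-\langle\log\zeta\rangle$ if $d=2$, and $G=\langle1/\zeta\rangle$ if $d=3$ (Laplace's integral). Differentiation gives (4). For (5), take $\hat e=W/|W|$ and use $|\zeta(y)|\le|y|$. ∎

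For a unit source, let $E_n$ be the exact term $g_n(c-s)$ minus its computed value. The error at $x$ is $\sum_{n\le q}E_n$. Each $E_n$ is a homogeneous harmonic polynomial of degree $n$ in $v$. Projection onto spherical harmonics of degree $n$ therefore gives
$$\max_{|v|=r}|E_n|\le(2n+1)\max_{|v|=r}\Big|\sum_{k\le q}E_k\Big|\qquad(n\le q).\tag{6}$$

**Lemma 3 (Remainder formulas).** *Under any of the separations above, define*
$$E_n^{\rm L}=\frac1{n!(p-n)!}\int_0^1(1-\sigma)^{p-n}D^PG(W)[u^{P-n},v^n]\,d\sigma,\qquad W=c-s-(1-\sigma)u,$$
$$E_n^{\rm M}=\frac1{n!\,p!}\int_0^1(1-\tau)^pD^{P+n}G(W)[a^P,v^n]\,d\tau,\qquad W=c-s-(1-\tau)a,$$
$$E_n^{\rm X}=\frac1{n!(p-n)!\,p!}\iint_{[0,1]^2}(1-\sigma)^{p-n}(1-\tau)^pD^{2P}G(W)[u^{P-n},a^P,v^n]\,d\sigma\,d\tau,\qquad W=\Delta+\sigma u+\tau a.$$
*The first and third formulas apply for $n\le p$. For $n>p$, put $E_n^{\rm L}=g_n(c-s)$. Then $E_n=E_n^{\rm L}$ for chain L, and $E_n=E_n^{\rm M}$ for chain M. For chain ML,*
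$$E_n=E_n^{\rm L}+E_n^{\rm M}-E_n^{\rm X}\quad(n\le p),\qquad E_n=E_n^{\rm L}\quad(n>p).$$
*The formula for chain M holds whenever $W\ne0$ for $0\le\tau\le1$.*

*Proof.* The exact term is the value of $g_n(\Delta+\sigma u+\tau a)$ at $\sigma=\tau=1$. The multipole expansion replaces this function by its Taylor polynomial $T_\tau$ of degree $p$ at $\tau=0$.

The local expansion of a function $F$ at $z_T$ is $\sum_{k\le p}D^kF(z_T)[(u+v)^k]/k!$. Its part of degree $n$ in $v$ is
$$\sum_{l\le p-n}\frac{D^{l+n}F(z_T)[u^l,v^n]}{l!\,n!}.$$
So the local expansion acts as the Taylor polynomial $T_\sigma$ of degree $p-n$ at $\sigma=0$, which is zero if $n>p$.

The three errors are thus obtained by applying $I-T_\sigma$, $I-T_\tau$ and
$$I-T_\sigma T_\tau=(I-T_\sigma)+(I-T_\tau)-(I-T_\sigma)(I-T_\tau).$$
Taylor's theorem with integral remainder gives the formulas. ∎

We will often use the concavity inequality
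$$K-\tau\ge K(1-\tau)^{1/K}\qquad(K\ge1,\ 0\le\tau\le1).\tag{7}$$

### 3.2 Error Estimates for Confined Expansions

The first estimate is in the spirit of [13, 15]. It bounds the sum of the absolute values of all terms, which will later allow us to rescale $v$.

**Lemma 4 (Confined expansions).**

*(a) Assume (3) and $|s-z_T|_\infty\ge K$, where either $K=3(1+t)$, or $K=5$ and $t\le5-\sqrt d$. Then*
$$\sum_{n\ge0}|E_n^{\rm L}|\lesssim P^{\nu-1}\big((\sqrt d+t)/K\big)^P.$$

*(b) Assume that the ball of radius $|v|$ about $c$ is at $\ell^\infty$ distance at least $K\ge\sqrt d$ from $z_S$. Then*
$$\sum_{n\ge0}|E_n^{\rm M}|\lesssim P^{\nu-1}(\sqrt d/K)^P.$$

*(c) Assume (3), $|\Delta|_\infty\ge6$ and $t\le5-\sqrt d$. Then chain ML satisfies*
$$\sum_{n\ge0}|E_n|\lesssim P^{\nu-1}\big((\sqrt d+t)/5\big)^P.$$

*Proof.* Put $m=|u|_\infty$ and $\chi=\sigma m$. From $|u|\le\sqrt d\,m$ and (3),
$$(1-\sigma)|u|+|v|\le\sqrt d+t-\sqrt d\,\chi.\tag{8}$$

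(a) Here $|W|\ge K-\chi\ge1$. Let $f(\chi)=(\sqrt d+t-\sqrt d\chi)/(K-\chi)$. By (5), (8) and the binomial theorem,
$$\sum_{n\le p}|E_n^{\rm L}|\le P^\nu\int_0^1\frac{\sqrt d\,f(\chi)^p}{K-\chi}\,d\chi.$$
Since $\sqrt d+t\le K$, we have $-f'\ge(\sqrt d-1)/(K-\chi)$. The right side is therefore $\lesssim P^{\nu-1}f(0)^P$.

For $n>p$, note that
$$\frac{|v|}{|c-s|}\le\frac{1+t-m}{K-m}\le\frac{1+t}K\le0.92.$$
Hence $|E_n^{\rm L}|\le P^{\nu-1}((1+t)/K)^n$ by (5). Summing over $n\ge P$ completes (a).

(b) The quantity $|W|-|v|$ is the distance from $z_S-\tau a$ to the ball, so it is at least $K-\tau$. By (5) and the negative binomial series,
$$\sum_{n\ge0}|E_n^{\rm M}|\le P^\nu d^{P/2}\int_0^1(1-\tau)^p(K-\tau)^{-P-\nu}\,d\tau.$$
By (7), the integral is at most $K^{-P}(K-1)^{-\nu}/(P(1-1/K))$. This proves (b).

(c) Put $\rho=(\sqrt d+t)/5\le1$. Part (a) with $K=5$ bounds the terms $E_n^{\rm L}$. Part (b) with $K=5-t$ bounds the terms $E_n^{\rm M}$, because
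$$(\sqrt d+t)(5-t)=5\sqrt d+t(5-\sqrt d-t)\ge5\sqrt d.$$

For the mixed terms we have $|W|\ge6-\chi-\tau$. Also $(2P+\nu-1)!/p!^2\le4P^24^p$. By (5) and the binomial theorem,
$$\sum_{n\le p}|E_n^{\rm X}|\lesssim P^2\max_{\sigma,\tau}\bigg(\frac{4\sqrt d\,(1-\tau)\big((1-\sigma)|u|+|v|\big)}{(6-\chi-\tau)^2}\bigg)^p.$$
The right side of (8) is at most $\rho(5-\sqrt d\chi)$, and $(1-\tau)/(6-\chi-\tau)^2\le(6-\chi)^{-2}$. So the expression in parentheses is at most
$$\rho\,\frac{20\sqrt d-4d\chi}{(6-\chi)^2}\le\rho\,\frac{20\sqrt3-12\chi}{36-12\chi}\le\frac{20\sqrt3}{36}\,\rho<0.97\rho.$$
Finally $P^2(0.97\rho)^p\lesssim P^{\nu-1}\rho^P$, since $\rho\ge\sqrt2/5$. ∎

### 3.3 Error Estimates for Unconfined Expansions

Without confinement, the only information about $v$ is $|v|\le|c-s|$. At the smaller separation of the conventional algorithm, the mixed term $E_n^{\rm X}$ turns out to dominate. Put
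$$R=\sqrt{32+4d},\qquad\kappa=\frac R{\sqrt d},\qquad B_n=\binom Pn\Big(\frac d4\Big)^P\kappa^n.$$
Thus $\kappa^2=20$ for $d=2$, and $\kappa^2=44/3$ for $d=3$. For $n\le P/4$, Stirling's formula gives
$$F_n:=\frac{(2P+\nu-1)!}{n!(p-n)!\,p!}\asymp4^PP^{\nu+1/2}\binom Pn.\tag{9}$$

**Lemma 5 (Unconfined expansions).** *Let $|v|\le|c-s|$ and $n\le P/4$.*

*(a) If $|s-z_T|_\infty\ge3$, then $|E_n^{\rm L}|\lesssim0.95^PB_n$. If $|c-z_S|_\infty\ge3$, then $|E_n^{\rm M}|\lesssim0.95^PB_n$.*

*(b) If $\Delta\in2\mathbb Z^d$ and $|\Delta|_\infty\ge4$, then $|E_n^{\rm X}|\lesssim P^{(d-5)/2}B_n$.*

*Proof.* (a) Let $Y=\sqrt d/3$. In the formula for $E_n^{\rm L}$ we have $|W|\ge3-\sigma$. By (7),
$$\frac{(1-\sigma)|u|}{|W|}\le Y(1-\sigma)^{2/3},\qquad|v|\le|W|+(1-\sigma)|u|\le(1+Y)|W|.$$
The same inequalities hold for $E_n^{\rm M}$, with $\tau,a$ in place of $\sigma,u$. Inserting them into (5) and integrating gives
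$$|E_n^{\rm L}|\le\frac32\binom PnY^P\Big(1+\frac1Y\Big)^n,\qquad|E_n^{\rm M}|\le\frac32\binom{P+n}nY^P(1+Y)^n.$$
Moreover,
$$\binom{P+n}n\Big/\binom Pn=\prod_{j=1}^n\frac{P+j}{P+1-j}\le\Big(\frac53\Big)^n.\tag{10}$$
In both dimensions $Y<0.95\,d/4$, and both $1+1/Y$ and $\frac53(1+Y)$ are less than $3.2<\kappa$. This proves (a).

(b) The coordinates of $\Delta$ are even, and one of them has modulus at least 4. Hence
$$\sum_i|\Delta_i|(|\Delta_i|-3)\ge4-2(d-1)\ge0,$$
that is, $|\Delta|_1\le|\Delta|^2/3$. Use (4) with $\hat e=\Delta/|\Delta|$. By the inequality of arithmetic and geometric means,
$$|\zeta(W)|\ge W\cdot\hat e\ge|\Delta|\,\frac{3-\sigma-\tau}3\ge|\Delta|\big((1-\sigma)(1-\tau)\big)^{1/3}.$$
In particular $|\zeta(W)|\ge4/3$, so the factor $|\zeta(W)|^{-\nu}$ may be dropped. The remaining double integral is at most
$$\frac{|\Delta|^{-2P}}{(P/3-n)(P/3)}\le36P^{-2}|\Delta|^{-2P}.$$
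With (9), this gives
$$|E_n^{\rm X}|\lesssim4^PP^{\nu-3/2}\binom Pn|v|^n|\Delta|^{-2P}\big\langle|\zeta(u)|^{P-n}|\zeta(a)|^P\big\rangle.\tag{11}$$

Suppose first that $|\Delta|=4$. Then $\hat e$ is a coordinate direction and $|v|\le|\Delta+u+a|\le R$. Both $|\zeta(u)|^2$ and $|\zeta(a)|^2$ are at most $1+|\xi|_1^2$. This equals 2 if $d=2$. If $d=3$, it equals $2+|\sin2\varphi|$, where $\varphi$ is the angle of $\xi$, and the maxima of this function are nondegenerate. So the average in (11) is $\lesssim d^{P-n/2}P^{-\nu/2}$, and the claim follows.

Otherwise $|\Delta|^2\ge20$. Then $|v|^2\le\sum_i(|\Delta_i|+2)^2\le\frac73|\Delta|^2+12$, so
$$\frac{|v|^2}{|\Delta|^4}\le\frac7{60}+\frac3{100}<\frac{R^2}{256}.$$
It follows that $|v|^n|\Delta|^{-2P}\le R^n16^{-P}(4/5)^{P-n}$. The average in (11) is at most $d^{P-n/2}$, and the factor $(4/5)^{P-n}$ absorbs the missing $P^{-\nu/2}$. ∎

### 3.4 Lower Bounds

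The extreme case of Lemma 5 places the source and the center at the most distant corners of two nearest well-separated boxes.

**Lemma 6.** *Let $\Delta=(4,0,\dots,0)$ and $u=a=(1,\dots,1)$, so that $|c-s|=R$. Write $\hat e=\Delta/4$ and $u=\hat e+\sqrt{d-1}\,\hat f$, and let $v=R(\hat e\cos\psi+\hat f\sin\psi)$. There is a $P_0$ such that, for $P\ge P_0$ and $1\le n\le P/4$, the coefficient of $e^{in\psi}$ in the error $E_n$ of chain ML has modulus $\gtrsim P^{(d-5)/2}B_n$.*

*Proof.* By Lemma 5(a), it suffices to prove this for $E_n^{\rm X}$. Put $\eta=\xi\cdot\hat f$ and $\omega_\eta=1+i\sqrt{d-1}\,\eta$. Then
$$\zeta(u)=\zeta(a)=\omega_\eta,\qquad\zeta(v)=R\Big(\frac{1+\eta}2e^{i\psi}+\frac{1-\eta}2e^{-i\psi}\Big).$$
By (4), the coefficient in question is $F_nR^n4^{-2P-\nu}\omega_1^{2P-n}P^{-2}\,I$, where
$$I=\Big\langle\Big(\frac{1+\eta}2\Big)^n\Big(\frac{\omega_\eta}{\omega_1}\Big)^{2P-n}J(\omega_\eta)\Big\rangle,\qquad J(\omega)=P^2\iint_{[0,1]^2}\frac{(1-\sigma)^{p-n}(1-\tau)^p}{(1+(\sigma+\tau)\omega/4)^{2P+\nu}}\,d\sigma\,d\tau.$$
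Since $|\omega_1|=\sqrt d$, by (9) it remains to show that $|I|\gtrsim P^{-\nu/2}$ for large $P$. By passing to subsequences, it is enough to show that $P^{\nu/2}I$ has a nonzero limit whenever $P\to\infty$, $n\ge1$ and $n/P\to\theta\in[0,1/4]$.

The denominator in $J(\omega_\eta)$ has modulus at least 1, so $|J|\le4/3$. Rescale $\sigma$ and $\tau$ by $1/P$. Dominated convergence shows that, if also $\eta\to1$,
$$J(\omega_\eta)\to J_\infty=\frac1{(1-\theta+\omega_1/2)(1+\omega_1/2)}\ne0.$$

If $d=2$, then $\eta=\pm1$. The term with $\eta=-1$ vanishes because $n\ge1$, and so $I\to J_\infty/2$.

If $d=3$, then $\eta=\cos\varphi$, and the average is $\frac1\pi\int_0^\pi d\varphi$. We have $(1+\eta)/2=\cos^2(\varphi/2)$ and
$$|\omega_\eta/\omega_1|^{2P-n}=\big(1-\tfrac23\sin^2\varphi\big)^{P-n/2}\le\exp\big(-\tfrac12P\sin^2\varphi\big).$$
On $[\pi/2,\pi]$ we have $\cos^{2n}(\varphi/2)\le(\pi-\varphi)^2/4$, so this interval contributes $O(P^{-3/2})$. On $[0,\pi/2]$, substitute $\varphi=y/\sqrt P$ and use
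$$\omega_\eta/\omega_1=1-\tfrac16(2+i\sqrt2)\varphi^2+O(\varphi^4).$$
Dominated convergence gives
$$\sqrt P\,I\to\frac{J_\infty}\pi\int_0^\infty e^{-\beta y^2}dy,\qquad\beta=\frac\theta4+\frac{(2-\theta)(2+i\sqrt2)}6.$$
As $\operatorname{Re}\beta>0$, the integral equals $\frac12\sqrt{\pi/\beta}\ne0$. ∎

At the larger separation of GIGAQBX, the lower bound comes from the local term instead. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 7.** *Let $d=2$, $t>0$, $\Delta=6$, $u=1+i$ and $a=-1$. If $P\to\infty$ and $n/P\to\vartheta\in(0,1)$, then chain ML satisfies*
$$\Big(\max_{|v|=t}|E_n|\Big)^{1/P}\to\tfrac15e^{H(\vartheta)}2^{(1-\vartheta)/2}t^\vartheta.$$

*Proof.* Let $T_n=\binom Pn2^{(P-n)/2}t^n5^{-P}$. Its $P$-th root has the stated limit. Using (4) and choosing the argument of $v$,
$$\max_{|v|=t}|E_n^{\rm L}|=T_n\,\frac{P-n}P\,\bigg|\int_0^1\frac{(1-\sigma)^{p-n}}{(1+\sigma u/5)^P}\,d\sigma\bigg|.$$
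By dominated convergence, $P$ times the integral tends to $(1-\vartheta+u/5)^{-1}\ne0$.

The other two terms are exponentially smaller. The factors in the product (10) increase with $j$, and their product over $j\le P$ is $\binom{2P}P\le4^P$. Hence $\binom{P+n}n\le4^n\binom Pn$. In $E_n^{\rm M}$ we have $|W|\ge6$, so
$$|E_n^{\rm M}|\le4^n\binom Pnt^n6^{-P-n}\le0.6^PT_n.$$
In $E_n^{\rm X}$ we have $|W|\ge6-\tau$, so (5) and (7) give
$$|E_n^{\rm X}|\lesssim4^P\binom Pn2^{(P-n)/2}t^n36^{-P}=(5/9)^PT_n.\qquad∎$$

## 4. Accuracy and Cost of the Algorithms

### 4.1 Accuracy of GIGAQBX

For $t,\theta\ge0$, put $\bar t=\min(t,17)$ and
$$\rho(t,\theta)=\inf_{0<\lambda\le1}\lambda^{-\theta}\,\frac{\sqrt2+\lambda\bar t}5=\frac15e^{H(\vartheta)}2^{(1-\vartheta)/2}\,\bar t^{\,\vartheta},\qquad\vartheta=\min\Big(\theta,\frac{\bar t}{\sqrt2+\bar t}\Big),$$
with the convention $0^0=1$. If $0<\theta<\bar t/(\sqrt2+\bar t)$, the infimum is attained at $\lambda\bar t=\sqrt2\,\theta/(1-\theta)$. For larger $\theta$ it is attained at $\lambda=1$.

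**Theorem 8.** *Let $d=2$, assume (2), and run GIGAQBX with any confinement factor $t\ge0$.*

*(a) If $\rho=\rho(t,q/P)\le1$, then at every target*
$$|\Phi_q(x)-\tilde\Phi_q(x)|\lesssim\frac AP\max\Big(\frac{\sqrt2}3,\rho\Big)^P.$$

*(b) Fix $0<t\le6$. If $P\to\infty$ and $q/P\to\theta>0$, then $\liminf\mathcal E(p,q)^{1/P}\ge\rho(t,\theta)$. In particular, the worst-case error grows exponentially if $\rho(t,\theta)>1$.*

*Proof.* (a) It suffices to treat one unit source. Lemma 4(b) with $K=3$ bounds the error of List 3 far by a constant times $P^{-1}(\sqrt2/3)^P$. Lemma 4(a) with $K=3(1+t)$ gives the same bound for List 4 far.

In List 2, (2) gives $|v|\le|c-s|\le12\sqrt2<17$, so (3) holds with $\bar t$ in place of $t$. For $0<\lambda\le1$, the vector $\lambda v$ then satisfies (3) with $\lambda\bar t$ in place of $t$. We rescale as in the proof of Chernoff's bound. By homogeneity and Lemma 4(c),
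$$\sum_{n\le q}|E_n(v)|\le\lambda^{-q}\sum_{n\ge0}|E_n(\lambda v)|\lesssim\frac{\lambda^{-q}}P\Big(\frac{\sqrt2+\lambda\bar t}5\Big)^P,$$
provided that $\sqrt2+\lambda\bar t\le5$. Take the minimizing $\lambda$, or let $\lambda\to0$ if $q=0$. The proviso holds because $(\sqrt2+\lambda\bar t)/5\le\rho\le1$.

(b) Use the configuration of Lemma 7 with $r_c=t$. The disk fits the confinement region, and (2) holds because $|c-s|=\sqrt{37}>t$. Apply Lemma 7 with $n=\min(q,\lfloor tP/(\sqrt2+t)\rfloor)$, followed by (6) and Remark 1. ∎

For $t<6-2\sqrt2$ and every $q$, we have $\rho\le(\sqrt2+t)/5<\alpha<1$. So Theorem 8 implies (1). Since $\rho(17,1/4)<0.93$, the algorithm also converges geometrically for *every* $t$ when $q\le P/4$, with constants independent of $t$.

### 4.2 Accuracy of the Conventional QBX FMM

**Theorem 9.** *Let $d\in\{2,3\}$, and let $\mathcal E$ be the worst-case error of the conventional QBX FMM under (2).*

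*(a) For all integers $p,q$ with $1\le q\le P/4$,*
$$\mathcal E(p,q)\asymp P^{(d-5)/2}\binom Pq\Big(\frac d4\Big)^P\Big(\frac{32+4d}d\Big)^{q/2}.$$

*(b) For all sufficiently large $P$ and all $q>P/4$, we have $\mathcal E(p,q)\ge(5/4)^P$.*

*Proof.* (a) The separation in List 2 implies both hypotheses of Lemma 5(a). By Lemmas 3 and 5, every interaction therefore satisfies $|E_n|\lesssim P^{(d-5)/2}B_n$ for $n\le q$. Since $B_n/B_{n-1}=\kappa(P-n+1)/n\ge3\kappa$, we have $\sum_{n\le q}B_n\lesssim B_q$. Summing over the sources gives the upper bound.

For the lower bound, use the configuration of Lemma 6 with $r_c=R$. Each $E_n$ is a trigonometric polynomial of degree at most $n$ in $\psi$. So the coefficient of $e^{iq\psi}$ in the total error comes from $E_q$ alone, and its modulus is at most the maximum of the error. Lemma 6 and Remark 1 prove the lower bound for $P\ge P_0$.

For the finitely many remaining pairs $(p,q)$, we need only $\mathcal E>0$. This holds because, at $x=c$, chain ML returns a polynomial in $c$, while $G(c-s)$ is not a polynomial.

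(b) Apply Lemma 6 with $n=\lfloor P/4\rfloor$, followed by (6) and Remark 1. This gives $\mathcal E\gtrsim P^{(d-7)/2}B_n$. In both dimensions, $B_n^{1/P}$ tends to $e^{H(1/4)}(d/4)\kappa^{1/4}>1.27$. ∎

### 4.3 An Algorithm without Direct Interactions

GIGAQBX avoids the order increase required by Theorem 9, but its direct interactions can be quadratic in number. For an example in the plane, put sources $s_1,\dots,s_M$ on a ray of slope 1, at distances $\ell_1>\dots>\ell_M>0$ from its origin. Attach to $s_j$ a disk of radius $4\ell_j$ tangent to the ray at $s_j$. Then (2) holds. Every $s_k$ with $k\ge j$ lies in the bounding square of the $j$-th disk, and hence in the confinement region of its box. For $t<1$, at least $M^2/2$ interactions are therefore direct.

The remedy is to use multipole expansions of boxes that are small compared with the ball, even when these boxes overlap it. Only the sources themselves need to stay outside.

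Let $N$ be the number of sources and centers, and suppose that all radii are positive. Fix $0<t\le5-\sqrt d$, and let $k$ be the least integer with $2^k\ge34\sqrt d/t$. Write $|b|$ for the half-width of a box $b$. Take a root box that contains all particles and has half-width at least $\max_cr_c/t$, and consider its half-open dyadic subboxes. We use the following terms.

- Two boxes on the same level are *neighbors* if their centers are at $\ell^\infty$ distance at most $4|b|$. Each box is its own neighbor.
- The *home box* $b_c$ is the smallest box containing $c$ with $r_c\le t|b_c|$. Thus $r_c>t|b_c|/2$.
- A *far pair* $(b,b')$ consists of two boxes on the same level that are not neighbors but whose parents are, such that $b$ contains a home box and $b'$ contains a source.
- A *near box* of $c$ is a box $k$ levels below $b_c$ that lies in a neighbor of $b_c$ and contains a source.

Call a box *source-active* if it is a near box or the second member of a far pair. Call it *target-active* if it is a home box or the first member of a far pair.

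**Algorithm.** All intermediate expansions have order $p$.

1. *Form multipoles.* Add each source to the multipole expansion of the smallest source-active box containing it. From the finest level upward, shift each expansion to the smallest source-active proper ancestor, if there is one.
2. *Translate.* For each far pair $(b,b')$, convert the multipole expansion of $b'$ to a local expansion of $b$.
3. *Propagate.* From the coarsest level downward, add to each target-active box the local expansion of its smallest target-active proper ancestor, if there is one.
4. *Form QBX expansions.* For each center $c$, translate the local expansion of $b_c$ and the multipole expansions of the near boxes of $c$ to order $q$ at $c$, and add the results.

### 4.4 Complexity

**Lemma 10.** *The number of far pairs is $O(N)$, with an absolute constant.*

*Proof.* Order the distinct particle positions as $z_1,z_2,\dots$, so that each $z_j$ is a point farthest from its predecessors. Call this distance $\delta_j$, with $\delta_1=\infty$. The $\delta_j$ are nonincreasing. For every $h>0$, each particle lies within distance $h$ of some $z_j$ with $\delta_j>h$.

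Consider a far pair of half-width $h$. Choose a center $c\in b$ and a source $s\in b'$. Then $4h\le|c-s|\le12\sqrt d\,h$. Choose points $z_i$ and $z_j$ within distance $h$ of $c$ and $s$, with $\delta_i,\delta_j>h$. They are distinct, and their distance is less than $23h$. The later of the two, say $z_j$, thus satisfies $h<\delta_j<23h$. Charge the pair to $z_j$.

A given $z_j$ can be charged on at most five levels. On each of these, both boxes of the pair lie within distance $O(h)$ of $z_j$, which leaves $O(1)$ choices. ∎

**Theorem 11.** *Let $d\in\{2,3\}$ and $q\le p$, and fix $0<t\le5-\sqrt d$. For any sources and centers satisfying (2) with positive radii, the algorithm of Section 4.3 has error*
$$|\Phi_q(x)-\tilde\Phi_q(x)|\lesssim A\,r_c^{-\nu}P^{\nu-1}\Big(\frac{\sqrt d+t}5\Big)^P.$$
*Steps 1–4 perform $O(N)$ formations and translations of expansions, with a constant depending only on $t$. For $d=2$ they take $O(NP^2)$ operations. Building the lists, which does not depend on the weights, takes $O(NL)$ operations, where $L$ is the number of levels down to the smallest active box.*

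*Proof.* Parents of neighbors are neighbors. So for each center $c$ and source $s$, exactly one of two cases occurs. Either $s$ lies in one near box of $c$, or there is a unique far pair $(b,b')$ with $b\supseteq b_c$ and $s\in b'$. Skipping inactive boxes in Steps 1 and 3 introduces no error.

For a far pair, in units of $|b|$ we have $|\Delta|_\infty\ge6$ and $|v|\le t$, so (3) holds. Lemma 4(c) gives the required bound, since $|b|\ge r_c/t\ge r_c/4$.

For a near box, we work in the original units. The choice of $k$ gives
$$|a|\le\sqrt d\,2^{-k}|b_c|\le r_c/17\le|c-s|/17.$$
In the formula for $E_n^{\rm M}$ it follows that
$$|W|\ge\tfrac{16}{17}|c-s|,\qquad|a|\le\tfrac1{16}|W|,\qquad|v|\le\tfrac{17}{16}|W|.$$
By (5) and $q\le p$,
$$\sum_{n\le q}|E_n^{\rm M}|\lesssim r_c^{-\nu}P^{\nu-1}\Big(\frac{17}{256}\Big)^P\sum_{n\le q}\binom{P+\nu-1+n}n.$$
The last sum equals $\binom{P+\nu+q}q\le4^P$, and $17/64<\sqrt2/5$. This proves the error bound.

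Each center has at most $5^d2^{kd}$ near boxes. Together with Lemma 10, this shows that there are $O(N)$ active boxes and far pairs. Each source, center, active box, far pair and near-box entry accounts for a bounded number of formations or translations. In the plane, each of these costs $O(P^2)$.

Finally, each level has at most $N$ nonempty boxes, with at most $5^d$ neighbors each. The lists can therefore be built level by level in $O(NL)$ operations. ∎

The cost bound in [13] contains the terms $N_BP^2$, $NLP$ and $N_CM_CP$, where $N_B$ and $N_C$ count boxes and centers. None of them appears in the evaluation cost here. The $O(NL)$ setup has the same form as in [13], although our levels are set by the radii. The constant $5^d2^{kd}$ is large, and we have not tried to reduce it.

## 5. Results on the Choice of Orders

Theorem 9 determines the order increase that [12] chose empirically, in the worst case and for the Laplace kernel. Let $\theta_d$ be the unique root in $(0,1/4)$ of
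$$H(\theta)+\theta\ln\kappa=\ln(4/d).$$
Numerically, $\theta_2\approx0.1644$ and $\theta_3\approx0.0552$.

**Corollary 12.** *The conventional QBX FMM with $q\ge1$ has the following properties under (2).*

*(a) Let $P\to\infty$ and $q/P\to\theta$. Then $\mathcal E\to0$ exponentially if $\theta<\theta_d$, and $\mathcal E\to\infty$ exponentially if $\theta>\theta_d$.*

*(b) For $0<\varepsilon\le1$, we have $\mathcal E\lesssim\varepsilon$ whenever*
$$P\ge6.09\,q+1.96\ln(1/\varepsilon)\quad(d=2),\qquad P\ge18.12\,q+4.34\ln(1/\varepsilon)\quad(d=3).$$

*(c) For fixed $q$ and $P\ge4q$, the error $\mathcal E$ is comparable to $P^{q+(d-5)/2}(d/4)^P$, with constants depending on $q$.*

*Proof.* Parts (a) and (c) follow from Theorem 9 and Stirling's formula. For (b), the stated conditions imply $q\le P/4$. Use $\binom Pq\le(1+\lambda)^P\lambda^{-q}$, with $\lambda=1/5$ for $d=2$ and $\lambda=1/17$ for $d=3$. This gives
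$$B_q\le(3/5)^P(5\kappa)^q\quad(d=2),\qquad B_q\le(27/34)^P(17\kappa)^q\quad(d=3).$$
Both are at most $\varepsilon$ under the stated conditions. ∎

By (a), the coefficients of $q$ in (b) cannot be lowered below $1/\theta_2\approx6.08$ and $1/\theta_3\approx18.1$. By (c), a fixed QBX order leaves the convergence factor of the point FMM unchanged but costs a power of $p$.

These are worst-case statements over positions and weights. The errors measured for smooth densities in [13, Table 4] can be far smaller, although they too grow with $q$ at fixed $p$. We report no new experiments.

## 6. Conclusions and Future Work

For the Laplace kernel and source-free expansion balls, target confinement is not needed for a rigorous FMM error bound. Without it, the FMM order must exceed the QBX order by a factor that we have determined exactly in the worst case. With it, and for $q\le p$, the error bound is independent of $q$, and the evaluation cost can be made linear for every particle distribution.

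Three questions remain. The exponent in Theorem 8 is not claimed to be sharp for $t>6$, or when it is less than $\sqrt2/3$. The Helmholtz kernel needs a separate argument, because its expansions are not Taylor polynomials. Lastly, choosing the near boxes of Section 4.3 adaptively should reduce the constant in the cost, and it remains to be seen whether this makes the method competitive in practice.
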